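# Adaptive Submodularity with Few Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Karbasi and Mirrokni showed that $O(\log n\log k)$ rounds of observations suffice to maximize an adaptive monotone submodular function to within $1-1/e-\varepsilon$, and that $\Omega(\log n)$ rounds are necessary. In their hard instance, one observation reveals an entire subset of the ground set. We study what happens when each item has only $q$ possible outcomes. We prove that any constant approximation needs $\tilde\Omega(\sqrt{q\log n})$ rounds for $3\le q\le\log n$, and $\tilde\Omega(\log^{1/3}n)$ rounds even for binary outcomes. As in the earlier hard instance, our utilities are *predictable*: the gain of an item is determined by the observations made before it. For this class we prove a matching upper bound when $q\ge3$. In particular, for every fixed $q\ge 3$ and every fixed ratio in $(0,1-1/e)$, the round complexity of predictable utilities is $\tilde\Theta(\sqrt{\log n})$. Tildes hide powers of $\log\log n$.

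## 1 Introduction

An experimenter who waits for each result before choosing the next test uses her budget well, but she may wait a long time. Running tests in batches saves time at the price of less informed choices. For adaptive submodular utilities, Esfandiari, Karbasi and Mirrokni [9] proved that polylogarithmically many batches recover almost the full guarantee of the sequential greedy policy. They also proved that logarithmically many are needed.

Their lower bound hides a partition of the items into $\Theta(\log n)$ bags, and each item reveals its whole bag. There are thus at least as many outcomes as bags, and the argument gives nothing for a constant number of outcomes. Yet that is the common case: a label is positive or negative, a reading is low, normal or high, and a sensor works or fails. In this paper, we show that the number of outcomes changes the round complexity, and we quantify the change.

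### 1.1 Notations

We follow [9, 13]. There is a set $E$ of $n$ items, a set $\Omega$ of $q$ outcomes, and a random realization $\Phi:E\to\Omega$ with a known prior $p$. A partial realization $\psi$ assigns outcomes to a set $\mathrm{dom}(\psi)$, and $\psi\preccurlyeq\psi'$ means that $\psi'$ extends $\psi$. We only consider realizations and partial realizations of positive probability.

The utility $f(\psi)$ is nonnegative, and the expected gain of an item is
$$\Delta(e|\psi)=\mathbb E\big[f(\psi\cup\{(e,\Phi(e))\})-f(\psi)\mid\psi\preccurlyeq\Phi\big].$$
Every utility in this paper is adaptive monotone and adaptive submodular, meaning that $\Delta(e|\psi)\ge\Delta(e|\psi')\ge0$ whenever $\psi\preccurlyeq\psi'$.

For a set function $g$ we write $g(e|S)=g(S+e)-g(S)$. A *flat* of a matroid is a set that spans no item outside itself. Logarithms are in base two.

### 1.2 Problem Formulation

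An *$r$-round policy* queries $r$ batches containing at most $k$ items in total. Each batch may depend on random bits and on the outcomes of earlier batches. We compare its expected final utility $f_{avg}(\pi)$ with that of the best sequential policy $\pi^*$ with budget $k$. Computation is unrestricted.

We single out two kinds of instances.

- The utility is *$\gamma$-reliable*, for $0<\gamma\le1$, if every possible outcome of $e$ given $\psi$ gains at least $\gamma\Delta(e|\psi)$. It is *predictable* if $\gamma=1$, in which case the gain always equals $\Delta(e|\psi)$. Outcomes still matter, because they affect the gains of other items. The hard instance of [9] is predictable.
- In the *failure model*, each item is active or fails. The utility is $g(X)$, where $X$ is the set of selected active items and $g$ is nonnegative, monotone and submodular. Failures may be correlated. We assume that every failure pattern has positive probability.

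### 1.3 Our Contributions

We address the following question.

> How many rounds are needed when each observation carries only a few bits?

- **Hardness (Theorem 3).** For $3\le q\le\log n/\log\log n$, exceeding the ratio $1/\log^2n$ takes $\Omega\big(\sqrt{q\log n/\log\log n}\big)$ rounds. For $q=2$ it takes $\Omega\big((\log n/\log\log n)^{1/3}\big)$ rounds. The instances are predictable, and under each realization the utility is a matroid rank function.
- **Tightness (Theorem 9).** For $q\le\log n$, we give policies with $O(\min\{\sqrt{q\log n},\,q\log k\}\log\log k)$ rounds. They achieve ratio $\Omega(\gamma/q)$ for $\gamma$-reliable utilities, and $1-1/e-\varepsilon$ for predictable utilities when $q$ is fixed.
- **Correlated failures (Theorem 9).** The same number of rounds gives a constant ratio in the failure model, where gains may be far from reliable.

Thus, for predictable utilities and fixed $q\ge3$, the bound $O(\log n\log k)$ of [9] can be improved to $\tilde O(\sqrt{\log n})$ and no further. In terms of $k$ alone, the answer is $\log k$ up to factors of $\log\log k$, however large $n$ is.

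## 2 Related Work

Golovin and Krause [13] introduced adaptive submodularity and proved the $1-1/e$ guarantee of the greedy policy. The closest work to ours is [9]. Tang and Yuan [15] extended its batching approach to non-monotone utilities and knapsack constraints. For submodular functions of independent items, one round already gives a constant ratio [2, 14]. Round lower bounds are known for stochastic cover with independent items [1], and for correlated scenarios without adaptive submodularity [12]. We know of no earlier superconstant round lower bound for adaptive submodular maximization with a constant number of outcomes. The adaptive complexity of [5] counts rounds of value queries, which is a different resource.

Our matroids start from Edmonds' formula for the matroid induced by a submodular function [8]. Balcan and Harvey [4] used pseudorandom set systems and uncrossing to build matroids with prescribed low-rank sets, and Lemma 2 is in the same spirit. The least rank of a matroid with prescribed flats also arises in the study of matrix patterns [7].

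Our policies use posterior sampling [16], random sampling to eliminate candidates [6, 10], and decreasing thresholds [3]. The analysis of the failure model combines a positive correlation property of FKG type [11] with an independent copy of the realization, as in [14].

## 3 Flats Versus Rank

Our hard instances hide a leaf of a tree, and only the items at that leaf have much value. To make them adaptive submodular, we need matroids of small rank in which many prescribed sets are flats.

Let $E=[D]^h\times J$ for a finite nonempty set $J$. A *node* is a string over $[D]$ of length at most $h$, and a *leaf* is one of length $h$. Let $E_u$ be the set of items whose first component begins with $u$. Relative to a leaf $z$, an item has *level* $i$ if it lies in $E_{z_{\le i-1}}\setminus E_{z_{\le i}}$.

Suppose that each non-root node $u$ carries a set $W_u\subseteq E$, and define
$$F_z=\bigcup_{i=1}^h\{e\in W_{z_{\le i}}: e\text{ has level }i\}.$$
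The family $(W_u)$ is *$L$-scattered* if the sets of any $L$ distinct nodes have fewer than $L$ items in common. Our hardness results rest on the next lemma, whose rank bound does not depend on $D$.

**Lemma 1.** *For every $L$-scattered family and integer $w\ge1$, there is a matroid on $E$ of rank at most $w(9L)^h$ such that, for every leaf $z$:*

*(a) $F_z\cup E_z$ is a flat.*

*(b) If $S\subseteq F_z\cup E_z$ and $|S\cap E_z|<w$, then $S$ spans no item of $E_z\setminus S$.*

*In particular, the matroid has no loops and every $F_z$ is a flat.*

We first show how to obtain a matroid of small rank from a supermodular function that is large only on small sets.

**Lemma 2.** *Let $\delta:2^E\to\mathbb Z_{\ge0}$ be nonincreasing and supermodular. Let $L\ge1$ and $B\ge0$ be integers with $\delta(S)\le B$ whenever $|S|\ge L$. There is a matroid of rank at most $L+2B$ in which $S$ does not span $e$ whenever $\delta(S+e)<\delta(S)$.*

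**Proof.** Call $T$ *admissible* if $T=\emptyset$ or $|T|\ge L$. Put $c(\emptyset)=0$, and $c(T)=L+2B-\delta(T)\ge L+B$ for the other admissible sets. Define
$$r(S)=\min\{c(T)+|S\setminus T|:\ T\subseteq S\text{ admissible}\}.$$
Then $r$ is integer valued, $r(\emptyset)=0$, $r(E)\le L+2B$ and $r(S+e)\le r(S)+1$.

Let $e\notin S$, and let $T$ attain the minimum for $S+e$. We may assume $|T|\ne L$, since the empty set does at least as well as a set of size $L$. If $e\notin T$, then $r(S+e)\ge r(S)+1$. Otherwise $T-e$ is admissible, and
$$r(S+e)-r(S)\ge\delta(T-e)-\delta(T)\ge\delta(S)-\delta(S+e)\ge0.$$
This proves monotonicity and the claim about spans.

For submodularity, let $T,T'$ attain the minima for $S,S'$. Since $r$ has increments at most one,
$$r(S\cup S')+r(S\cap S')\le r(T\cup T')+r(T\cap T')+|S\setminus T|+|S'\setminus T'|.$$
It remains to show that $r(T\cup T')+r(T\cap T')\le c(T)+c(T')$. This is clear if $T$ or $T'$ is empty. If $|T\cap T'|\ge L$, it follows from the supermodularity of $\delta$. In the remaining case, the left side is at most $(L+2B)+L\le c(T)+c(T')$. Hence $r$ is a matroid rank function. $\square$

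**Proof of Lemma 1.** We use induction on $h$. For $h=0$, take the uniform matroid of rank $\min\{w,|E|\}$.

For $h\ge1$, induction gives each child $x\in[D]$ of the root a rank function $r_x$ on $E_x$, bounded by $K=w(9L)^{h-1}$. Put
$$\delta(S)=\sum_{x\in[D]}\mathbf 1[S\subseteq W_x\cup E_x]\,\big(K+1-r_x(S\cap E_x)\big).$$
Both factors of each term are nonnegative, nonincreasing and supermodular. Products and sums preserve this combination of properties.

Suppose $|S|\ge L$, and fix $S_0\subseteq S$ of size $L$. At most $L$ of the sets $E_x$ meet $S_0$. Fewer than $L$ of the other children satisfy $S_0\subseteq W_x$. Therefore $\delta(S)\le2L(K+1)\le4LK$, and Lemma 2 gives a matroid of rank at most $9LK$.

Now let $S\subseteq F_z\cup E_z$, and let $e$ be an item that (a) or (b) requires to be unspanned. For $x=z_1$, the indicator in term $x$ equals one. If $e\notin E_x$, then $e\notin W_x$, so adding $e$ turns this positive term into zero. If $e\in E_x$, then adding $e$ increases $r_x$ by induction. In both cases $\delta$ decreases strictly, so $S$ does not span $e$. $\square$

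## 4 Hardness

**Theorem 3.** *Let $n$ be sufficiently large and $2\le q\le\log n/\log\log n$. There is a predictable instance with at most $n$ items, at most $q$ outcomes and a budget $k$, on which the sequential greedy policy obtains $k$ while every $m$-round policy obtains at most $k/\log^2n$ in expectation. Here*
$$m=\Omega\left(\sqrt{\frac{q\log n}{\log\log n}}\right)\ \text{ if }q\ge3,\qquad m=\Omega\left(\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\right)\ \text{ if }q=2.$$
*For fixed $q\ge3$, we also have $m=\Omega(\log k/\log\log k)$.*

The first of two preparatory lemmas turns matroids into a utility.

**Lemma 4.** *Suppose each realization $\phi$ has a matroid $M_\phi$ on $E$, with rank function $r_\phi$. Suppose that for all $\phi,\phi'$, the set $A$ on which they agree is a flat of both matroids, and $M_\phi|A=M_{\phi'}|A$. Then $f(\psi)=r_\phi(\mathrm{dom}(\psi))$, for any $\phi\succcurlyeq\psi$, is well defined, predictable, adaptive monotone and adaptive submodular.*

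**Proof.** If $\phi$ and $\phi'$ extend $\psi$, then $S=\mathrm{dom}(\psi)\subseteq A$, so $r_\phi(S)=r_{\phi'}(S)$. The increments $r_\phi(e|S)$ and $r_{\phi'}(e|S)$ coincide for $e\in A$, and both equal one for $e\notin A$. Hence $\Delta(e|\psi)=r_\phi(e|S)$ for every $\phi\succcurlyeq\psi$. Given $\psi\preccurlyeq\psi'$, choose $\phi\succcurlyeq\psi'$ and apply the monotonicity and submodularity of $r_\phi$. $\square$

Both constructions use $E=[D]^m\times[k]$ and a realization $\phi_z$ indexed by a uniformly random leaf $z$. The outcome of an item of level $i$ depends only on the item and on $z_{\le i}$.

**Lemma 5.** *An $m$-round policy selects an item of $E_z$ with probability at most $k/D$.*

**Proof.** Fix the random bits of the policy. Say that its $t$-th batch $B_t$ is *lucky* if it meets $E_{z_{\le t}}$. The outcomes of an unlucky batch $B_t$ are determined by $z_{\le t}$. By induction, $z_{\le t-1}$ determines whether the first $t-1$ batches are all unlucky, and if they are, it determines $B_t$.

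Since $z_t$ is uniform and independent of $z_{\le t-1}$, batch $t$ is the first lucky one with probability at most $\mathbb E|B_t|/D$. These probabilities sum to at most $k/D$, and any batch that meets $E_z$ is lucky. $\square$

In both constructions, $E_z$ will be independent in the matroid $M_z$ of $\phi_z$. The greedy policy therefore always finds an item of gain one, and it obtains $k$. By Lemma 5, an $m$-round policy has ratio at most
$$\max_z\frac{r_z(E\setminus E_z)}k+\frac kD.\tag{1}$$
For the rest of this section, let $L=\lceil2\log n\rceil+2$ and $\lambda=9L$.

### 4.1 Three or More Outcomes

**Proof of Theorem 3 for $q\ge3$.** Set
$$b=\min\left\{\Big\lfloor\frac{q-1}2\Big\rfloor,\Big\lfloor\frac{\log n}{28\log\lambda}\Big\rfloor\right\},\qquad h=\left\lfloor\sqrt{\frac{\log n}{7b\log\lambda}}\right\rfloor\ge2,$$
and let $m=bh$, $k=\lambda^{3h}$ and $D=\lambda^{4h}$. Then $|E|\le\lambda^{7bh^2}\le n$, and there are at most $n$ nodes. Since $b=\Theta(q)$ and $\log\lambda=\Theta(\log\log n)$, the number $m$ is as large as claimed.

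Put each item in each $W_u$ independently with probability $1/2$. The probability that the family or the family of complements fails to be $L$-scattered is at most $2n^{2L}2^{-L^2}<1$. Fix a choice for which both are scattered.

We split the levels into $b$ blocks of length $h$ and give each block two outcomes:
$$\phi_z(e)=\begin{cases}\star&\text{if }e\in E_z,\\ \big(\lceil i/h\rceil,\ \mathbf 1[e\in W_{z_{\le i}}]\big)&\text{if }e\text{ has level }i.\end{cases}$$
This uses $2b+1\le q$ outcomes.

For each block $j$ and each node $v$ of depth $(j-1)h$, apply Lemma 1 with $w=1$ to $E_v$ and the $h$ levels below $v$. Let $M^{(j,1)}$ be the direct sum of these matroids over $v$. Define $M^{(j,0)}$ in the same way from the complements, and let $M^\star$ be the free matroid.

For $\omega\ne\star$, the set $\phi_z^{-1}(\omega)$ is a flat of a single summand of $M^\omega$, and the other summands have no loops. It is therefore a flat of $M^\omega$, of rank at most $\lambda^h$. Put
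$$M_z=\bigoplus_\omega M^\omega\,|\,\phi_z^{-1}(\omega).$$
The agreement set of $\phi_z$ and $\phi_{z'}$ meets summand $\omega$ in the flat $\phi_z^{-1}(\omega)\cap\phi_{z'}^{-1}(\omega)$, on which both matroids equal $M^\omega$. Thus Lemma 4 applies. The ratio (1) is at most
$$2b\lambda^{-2h}+\lambda^{-h}\le2\lambda^{-h}\le1/\log^2n.\qquad\square$$

### 4.2 Two Outcomes

With two outcomes, we cannot reserve one for the hidden leaf. Instead, we make the outcome $1$ rare elsewhere.

**Proof of Theorem 3 for $q=2$.** Set
$$m=\left\lfloor\Big(\frac{\log n}{9\log\lambda}\Big)^{1/3}\right\rfloor\ge2,\quad\rho=\lambda^{-2m},\quad k=\lambda^{4m^2},\quad D=\lambda^{5m^2},\quad w=2\rho k.$$
Then $|E|\le\lambda^{9m^3}\le n$. Put each item in each $W_u$ independently with probability $\rho$. We need three properties.

1. The family is $L$-scattered. This fails with probability at most $n^{2L}2^{-L^2}<1/4$.
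2. The complements are $(L/\rho)$-scattered. This fails with probability at most $(n^2e^{-L})^{L/\rho}<1/4$.
3. $|W_u\cap E_y|\le w$ for every $u$ and every leaf $y$. By the Chernoff bound, this fails with probability at most $n^2e^{-\rho k/3}<1/4$.

Fix a family with all three properties. Let $\phi_z$ equal $1$ on $X_z=F_z\cup E_z$ and $0$ on $Z_z=E\setminus X_z$. By property 3, distinct leaves give distinct realizations.

Lemma 1, applied to the complements with parameter $1$, gives a matroid $M^0$ in which every $Z_z$ is a flat. Its rank is at most $(\lambda/\rho)^m\le k\lambda^{-m}$. Applied to $(W_u)$ with parameter $w$, it gives a matroid $M^1$ of rank at most $2k\lambda^{-m}$ in which every $X_z$ is a flat. Put
$$M_z=(M^0|Z_z)\oplus(M^1|F_z)\oplus(\text{free matroid on }E_z).$$

We check the hypotheses of Lemma 4 for $z\ne z'$. The agreement set meets the three summands in $Z_z\cap Z_{z'}$, $F_z\cap X_{z'}$ and a subset of $E_z$. Each is a flat of its summand.

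On $Z_z\cap Z_{z'}$, both matroids equal $M^0$. Now let $S\subseteq X_z\cap X_{z'}$. Property 3 gives $|S\cap E_z|\le w$. Adding these items one at a time and using Lemma 1(b), we get
$$r_{M^1}(S)=r_{M^1}(S\setminus E_z)+|S\cap E_z|=r_z(S).$$
The same holds for $z'$, so both matroids equal $M^1$ on $X_z\cap X_{z'}$. Thus Lemma 4 applies, and the ratio (1) is at most $4\lambda^{-m}\le1/\log^2n$. $\square$

## 5 Semi Adaptive Maximization with Few Outcomes

The rank in Lemma 1 grows exponentially with the height of the tree, and this growth produces the square root in Theorem 3. We now show that it reflects a real constraint. With few outcomes, a plan made for a guessed realization agrees with the truth on many items, and those items deliver their gains. Repeated guessing therefore exhausts the value attached to likely outcomes, after which random sampling eliminates candidates quickly.

Throughout this section and the appendix, $2\le q\le\log n$, $4\le k\le n$ and
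$$R=\min\{\sqrt{q\log n},\ q\log k\}.$$
The next definition lets us treat reliable utilities and the failure model together.

**Definition 6 (Score).** A *score* for a nonnegative function $H$ on partial realizations is a function $\sigma(e|\psi)\ge0$ that is nonincreasing in $\psi$, vanishes for $e\in\mathrm{dom}(\psi)$, and satisfies
$$H(\psi\cup\{(e,\omega)\})\ge H(\psi)+\sigma(e|\psi)$$
for every possible outcome $\omega$. We write $\sigma^*(\psi)=\max_e\sigma(e|\psi)$.

Fix a threshold $\tau>0$. An item is *live* if its score is at least $\tau$. A *chain* of $\phi$ over $\psi\preccurlyeq\phi$ is a sequence of items, each of which is live after the outcomes of its predecessors under $\phi$ are added to $\psi$. Since scores are nonincreasing, a subsequence of a chain is a chain. Likewise, a chain over $\psi$ is a chain over every subrealization of $\psi$.

For an integer $1\le s\le k$, set
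$$a=3+\Big\lceil\min\big\{\sqrt{(\log n)/q},\ \log(2s)\big\}\Big\rceil,\qquad T=40qa,\qquad d=\lceil s2^{-a}\rceil.$$
Note that $4\le a\le4s$ and $T=O(R)$.

Algorithm 1 maintains a number $\ell(e,\omega)$ for each item and outcome. The pair $(e,\omega)$ is *heavy* if $\ell(e,\omega)\ge4a+2$, and *light* otherwise. The *weight* of a chain of $\phi$ is $\sum_e2^{\ell(e,\phi(e))}$, summed over its items.

**Algorithm 1 (Sweep).** The input is $\tau$, $s$, the current observations, and any distribution $\nu$ on realizations consistent with them. Posteriors are computed from $\nu$, while $H$ and $\sigma$ stay fixed. Initialize all $\ell(e,\omega)$, all counters $u(e)$, and a counter $c$ to zero. Repeat the following at most $T$ times, while $c<s$ and some item is live.

1. **Sample.** Draw $d$ live items independently, with probabilities proportional to $4^{-au(e)}$, and query them.
2. **Update.** Increment $u(e)$ for each live item whose light outcomes have total posterior probability at least $1/2$. Let $P(e,\omega)$ be the posterior probability of $\Phi(e)=\omega$, rounded to zero if it is below $1/(4q)$. Add $P(e,\omega)$ to $\ell(e,\omega)$ for all pairs.
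3. **Probe.** Draw $\phi'$ from the posterior. Take a maximum weight chain of $\phi'$, over the current observations, of length at most $2s-c$. Query the set $B$ of its items with $P(e,\phi'(e))>0$. Let $I\subseteq B$ be the items whose outcomes agree with $\phi'$, and add $|I|$ to $c$.

The successive sets $I$ concatenate to a chain of the true realization. Hence the algorithm increases $H$ by at least $c\tau$.

### 5.1 Query Complexity

**Lemma 7.** *If $\Phi\sim\nu$, then with probability at least $1-2^{1-a}$, Algorithm 1 ends with $c\ge s$ or with no live item. This remains true if a bounded number of extra batches are queried between Steps 1 and 2.*

**Proof.** Let $V(\phi)$ be the current maximum weight of a chain of $\phi$ of length at most $2s-c$, and let $\bar V$ be its posterior mean. We first show that $\bar V$, recorded just before each Step 1 and each Step 2, is a supermartingale.

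Observations can only decrease $V(\phi)$. Step 2 changes it to some $V'(\phi)$. Since $1-2^{-x}\le x$, the weight of a pair increases by at most $P(e,\omega)$ times its new weight. Applying this to the chain chosen in Step 3 gives
$$V'(\phi')-V(\phi')\le\sum_{e\in B}P(e,\phi'(e))\,2^{\ell(e,\phi'(e))}=\mathbb E[\mathrm{weight}(I)\mid\phi'].$$
On the other hand, any chain of $\Phi$ that is allowed after Step 3 can be appended to $I$. So Step 3 decreases $V'(\Phi)$ by at least $\mathrm{weight}(I)$. As $\Phi$ and $\phi'$ have the same conditional distribution, the expected decrease is at least the expected increase.

Initially $\bar V\le2s$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2^{-a}$ all recorded values satisfy
$$\bar V\le2^{a+1}s.\tag{2}$$

Next, whenever $u(e)$ is incremented, the light pairs of $e$ receive a total of at least $1/2-q/(4q)=1/4$. Each pair receives at most $4a+3$ while it is light. Hence we always have
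$$u(e)\le4q(4a+3)\le19qa.\tag{3}$$
The choice of $a$ leaves two cases.

*Case $s\le2^a$.* A live item whose true pair is heavy forms a chain of weight at least $2^{4a+2}$ by itself. Under (2), this has posterior probability below $1/2$. So every live item has its counter incremented in every iteration. By (3), no item stays live for $T$ iterations.

*Case $n\le2^{qa^2}$.* Call $4^{-au(e)}$ the *mass* of $e$. Condition on the history at the start of an iteration, and let $N$ be the total mass of live items. Let $N_h$ be the mass of the items that are still live after Step 1 and whose true pair is heavy.

Call a draw in Step 1 *successful* if its true pair is heavy and it is live given the earlier draws. Each draw is successful with probability at least $\mathbb E[N_h]/N$. The successful draws form a chain of length at most $d\le2s-c$, so
$$2^{4a+2}\,d\;\mathbb E[N_h]/N\le\bar V.$$
A live item whose counter is not incremented has a heavy true pair with posterior probability above $1/2$. The expected mass of such items is thus at most $2\mathbb E[N_h]$. Extra observations do not affect this bound, since they only remove live items. If (2) holds at the start of the iteration, the live mass $N'$ at its end satisfies
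$$\mathbb E[N']\le4^{-a}N+\frac{2\bar VN}{2^{4a+2}d}\le2\cdot4^{-a}N\le2^{-a}N.$$
Initially $N\le n$, and by (3) a live item has mass at least $2^{-38qa^2}$. So the probability that (2) holds throughout and an item is live after $T$ iterations is at most $n2^{-aT}2^{38qa^2}\le2^{-a}$. $\square$

The next lemma finds a suitable threshold. Its guarantee holds for each realization, which matters because rare realizations may carry most of the optimum.

**Lemma 8.** *For every $0<\kappa\le k$, some policy reaches a partial realization $\psi$ with $\kappa\sigma^*(\psi)\le8H(\psi)$. Under every realization, after its first item it uses $O(q\kappa)$ items and $O(R\log\log k)$ rounds in expectation.*

**Proof.** In Algorithm 1, sampling selects at most $Td=O(qs)$ items. Each probed item agrees with $\phi'$ with probability at least $1/(4q)$, and $c\le2s$. So probing selects at most $8qs$ items in expectation. Stop the algorithm before this number exceeds $32qs$.

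Say that a run *succeeds* if it leaves no live item or increases $H$ by at least $s\tau$. By Lemma 7 and Markov's inequality, for every $\nu$ there is a policy with $2T$ rounds and $O(qs)$ items that succeeds with probability at least $1/2$. There are finitely many realizations and deterministic policies. By the minimax theorem, one randomized policy within these limits succeeds with probability at least $1/2$ under every realization. Repeating this from the current observations, we succeed after at most two attempts in expectation.

Now select an item of maximum score, so that afterwards $H\ge\sigma^*$. Stop if $\sigma^*$ ever vanishes. Otherwise let $\Lambda=\kappa\sigma^*/H\le\kappa$. While $\Lambda>8$, run the policy above until it succeeds, with
$$\tau=\sigma^*\Lambda^{-1/3},\qquad s=\lceil\kappa\Lambda^{-1/3}\rceil\le2\kappa\Lambda^{-1/3}.$$
Either kind of success replaces $\Lambda$ by at most $\Lambda^{2/3}\le\Lambda/2$. There are therefore $O(\log\log k)$ stages, and their values of $s$ sum to $O(\kappa)$. $\square$

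### 5.2 Performance

**Theorem 9.** *There are policies with budget $k$ and $O(R\log\log k)$ rounds that achieve the following ratios against $\pi^*$:*

*(a) $\Omega(\gamma/q)$ for $\gamma$-reliable utilities.*

*(b) $\Omega(1)$ in the failure model.*

*(c) $1-1/e-\varepsilon$ for predictable utilities. In this case, the constant in the number of rounds depends on $q$ and $\varepsilon$.*

**Proof of (a).** For any $H$ and $\sigma$, apply Lemma 8 with $\kappa=k/(Cq)$, where $C$ is a large absolute constant. Let $\pi$ be the resulting policy, cut off at $k$ items and $CR\log\log k$ rounds, and let $\Psi$ be its observations. By Markov's inequality, under every realization the event
$$\mathcal E=\{k\sigma^*(\Psi)\le8Cq\,H(\Psi)\}$$
has probability at least $1/2$. If $\Psi^*$ denotes the observations of $\pi^*$, it follows that
$$f_{avg}(\pi^*)\le2\,\mathbb E[\mathbf 1_{\mathcal E}f(\Psi^*)].\tag{4}$$

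For a $\gamma$-reliable utility, take $H=f$ and $\sigma=\gamma\Delta$. All gains are nonnegative, so $f(\Psi^*)\le f(\Psi\cup\Psi^*)$. If we run $\pi^*$ after $\pi$, each of its items has conditional expected gain at most $\sigma^*(\Psi)/\gamma$. Hence
$$f_{avg}(\pi^*)\le2\,\mathbb E\big[\mathbf 1_{\mathcal E}\big(f(\Psi)+k\sigma^*(\Psi)/\gamma\big)\big]\le2(1+8Cq/\gamma)f_{avg}(\pi).\qquad\square$$

Parts (b) and (c) are proved in Appendix A. For predictable utilities and large $n$, the ratio in (a) exceeds $1/\log^2n$. So the dependence on both $q$ and $n$ in Theorem 3 is tight for this class when $q\ge3$, up to powers of $\log\log n$.

## 6 Conclusion

One bit of feedback per item already forces $\tilde\Omega(\log^{1/3}n)$ rounds in adaptive submodular maximization. For predictable utilities with $3\le q\le\log n$ outcomes, a ratio of order $1/q$ takes $\tilde\Theta(\sqrt{q\log n})$ rounds. For fixed $q\ge3$, the same holds for every constant ratio below $1-1/e$.

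Three questions remain open. For binary predictable utilities, we only know that the exponent of $\log n$ lies between $1/3$ and $1/2$. Our lower bounds apply to the full class of adaptive submodular utilities, but our upper bounds do not, so that class may need more rounds. Finally, our policies use exact optimization and the minimax theorem, and we do not claim that they run in polynomial time.

## A Omitted Proofs

### A.1 Proof of Theorem 9(b)

Write a partial realization as $(X,Z)$, where $X$ holds the active items and $Z$ the failed ones. Let $p_e(X,Z)$ be the posterior probability that $e$ is active, so that $\Delta(e|X,Z)=p_e(X,Z)\,g(e|X)$. Let $G(S)$ be the expected utility of querying $S$ in a single batch. This function is monotone and submodular. Put
$$H(X,Z)=g(X)+G(Z),\qquad\sigma(e|X,Z)=\min\{g(e|X),\,G(e|Z)\}.$$
Then $\sigma$ is a score for $H$. Take the policy $\pi$ from part (a), which satisfies (4), and condition on its final observations $(X,Z)$.

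We claim that for every extension $(X',Z')$, every item $e\notin X'\cup Z'$ and every $Y\subseteq Z$,
$$p_e(X',Z')\,g(e|X'\cup Y)\le\Delta(e|X'\cup Y,Z'\setminus Y)\le\Delta(e|Y,Z\setminus Y).\tag{5}$$
The second inequality is adaptive submodularity. For the first, we may assume $g(e|X'\cup Y)>0$. Switch the items $y\in Y$ from failed to active one at a time. Consider the current state with $y$ unobserved. Observing that $y$ fails leaves the positive marginal $g$-value of $e$ unchanged. By adaptive submodularity, it therefore cannot increase $p_e$. By averaging, observing that $y$ is active cannot decrease $p_e$. So no switch decreases $p_e$, which proves (5).

Now let $Y$ be the active part of $Z$ under an independent realization drawn from the prior, and put $\tilde g(S)=\mathbb E_Y\,g(S\cup Y)$. Averaging (5) gives $p_e(X',Z')\,\tilde g(e|X')\le G(e|Z)$. The left side is also at most $g(e|X)$. Thus, if we run $\pi^*$ after $\pi$, each step increases $\tilde g$ by at most $\sigma^*(X,Z)$ in expectation.

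Since $g\le\tilde g$ and $\tilde g(X)\le g(X)+G(Z)$, inequality (4) yields
$$f_{avg}(\pi^*)\le2\,\mathbb E\big[\mathbf 1_{\mathcal E}\big(H(\Psi)+k\sigma^*(\Psi)\big)\big]=O(1)\cdot\Big(f_{avg}(\pi)+\max_{|S|\le k}G(S)\Big).$$
The better of $\pi$ and the best one-round policy therefore has a constant ratio. $\square$

### A.2 Proof of Theorem 9(c)

We prove the ratio $1-1/e-O(\varepsilon)$, with an absolute constant in the error term, for $\varepsilon\le1/4$. All other constants may depend on $q$ and $\varepsilon$. We may assume that $k$ is sufficiently large, since otherwise the sequential greedy policy uses $O(1)$ rounds.

Take $H=f$ and $\sigma=\Delta$. By predictability, $S\mapsto f(\phi|_S)$ is monotone and submodular for every $\phi$. Let $\mathrm{opt}(\phi)$ be its maximum over sets of size at most $k$. Then $f_{avg}(\pi^*)\le\mathbb E\,\mathrm{opt}(\Phi)$, and
$$\mathrm{opt}(\phi)\le f(\psi)+k\sigma^*(\psi)\qquad\text{for all }\psi\preccurlyeq\phi.\tag{6}$$

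**Finding the scale.** Apply Lemma 8 with $\kappa$ a small constant times $k$, and cut it off at $\varepsilon k$ items and $O(R\log\log k)$ rounds. It finishes with probability at least $1-\varepsilon$ under each realization, so failures cost at most $\varepsilon\,\mathbb E\,\mathrm{opt}$.

Condition on a finished run with utility $v$. Then $k\sigma^*\le C_1v$ for a constant $C_1\ge1$, and hence $v\le\mathrm{opt}(\Phi)\le(C_1+1)v$. We may assume $v>0$.

**The policy.** Run Algorithm 1 with $s=k$ and the true posterior at the thresholds $\tau=(1-\varepsilon)^jC_1v/k$, for $j=1,\dots,J$. Here $J=O(1)$ is the first index with $\tau\le\varepsilon v/k$. We abort if a run leaves a live item, so that $\sigma^*\le\tau/(1-\varepsilon)$ throughout.

Let $\eta>0$ be a small constant. Before each Step 2, we perform the following *harvest* for as long as Steps 2 and 3 would produce a set $B$ with $\mathbb E|B|>\eta k/T$.

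> Draw $\phi'$ and $B$ as those steps would, without updating any counters or querying $B$. Call an item *good* if its current gain is at least $(1-\varepsilon)\tau$. Repeat $\lceil\varepsilon^{-1}\ln(8q)\rceil$ times: let $A$ be the set of good items in $B$, and if it is nonempty, query $t$ independent uniform draws from $A$. Here $t$ is the least number of draws after which the expected good fraction of $A$ is at most $1-\varepsilon$.

The policy stops after $k'=\lfloor(1-2\varepsilon)k\rfloor$ harvest draws in total, truncating the last batch if necessary. It aborts if Steps 1 and 3 would select more than $\varepsilon k$ items in total, or if more than $C_2T$ harvests are needed, for a large constant $C_2$. It therefore respects the budget and the bound on rounds.

**Aborts are rare.** Consider a completed harvest. The items of $B$ on which $\Phi$ and $\phi'$ agree form a chain, over the observations preceding the harvest, of expected length at least $\mathbb E|B|/(4q)$. In expectation, at most $\mathbb E|B|/(8q)$ items of $B$ remain good. So the items of this chain that are no longer good form a chain $I'$ with $\mathbb E|I'|\ge\eta k/(8qT)$. Monotonicity and submodularity give
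$$\tau|I'|\le(\text{gain of the harvest})+(1-\varepsilon)\tau|I'|.$$
Since $\tau=\Omega(v/k)$, each harvest gains $\Omega(v/T)$ in expectation.

Even if we let the last harvest finish, at most $3k$ items are selected, so the total gain is $O(v)$. The expected number of harvests is thus $O(T)$, with a constant independent of $C_2$.

Steps 1 and 3 select at most $J(Td+\eta k)$ items in expectation. By Lemma 7, a run leaves a live item before any other stop with probability at most $2^{1-a}$. As $k\to\infty$ we have $a\to\infty$ and $Td=o(k)$. Choosing $\eta$ small, and then $C_2$ and $k$ large, makes the probability of aborting at most $\varepsilon/(C_1+1)$. Aborts therefore cost at most $\varepsilon v$ in expectation.

**Utility.** If the last threshold is completed, (6) shows that the policy is within $\varepsilon v$ of $\mathrm{opt}$. It remains to treat the runs that make $k'$ harvest draws.

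Let $D_i\ge0$ be $\mathrm{opt}(\Phi)-f$ just after the $i$-th harvest draw, or zero if that draw is not made, and let $D_0=\mathrm{opt}(\Phi)$. Condition on the history before the batch that contains draw $i$. By the choice of $t$, this draw is good at its turn with probability at least $1-\varepsilon$. Its expected gain is thus at least $(1-\varepsilon)^2\tau$. By (6), the deficit just before the draw is at most $k\tau/(1-\varepsilon)$, and it is also at most $D_{i-1}$. Hence
$$\mathbb E D_i\le\Big(1-\frac{(1-\varepsilon)^3}k\Big)\mathbb E D_{i-1}.$$
It follows that $\mathbb E D_{k'}\le(1/e+O(\varepsilon))\,\mathbb E\,\mathrm{opt}$. Adding the losses and rescaling $\varepsilon$ completes the proof. $\square$
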